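\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{How Much Can Linearly Redundant Predictors Inflate the Categorical Gini Correlation?\\ A Sharp Dimension-Free Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hewage and Sang \cite{HS} assess whether predictors $Y$ add information to a baseline group $X$ by testing whether the categorical Gini correlation (CGC) of $(X,Y)$ exceeds the CGC $\rho$ of $X$. This article studies how large the increase can be when $Y$ adds no information. Suppose that $Y\in\R^q$ is a linear function of $X$, of operator norm at most $a$, plus noise independent of $X$ and the response. We prove that the CGC of $(X,Y)$ is at most a constant times $\rho^{\theta}$, where $\theta=(2/\pi)\arccos\{a^2/(1+a^2)\}$ and the constant depends only on $a$ and $q$. As $\rho\to0$, explicit examples of growing dimension attain this bound up to a logarithmic factor. In particular, repeating one coordinate can raise the CGC from $\rho$ to $\rho^{2/3+o(1)}$, but never above $2.35\,\rho^{2/3}$. For fixed $a$ and growing $q$, a bound by some power of $\rho$ holds if and only if $q=O(\log(1/\rho))$. The same results describe changes of measurement units, and they give the optimal exponent of the margin that the added-value test needs under linear redundancy.
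\end{abstract}

\section{Introduction}

Predictor groups in classification problems often overlap. Gene panels share genes, image features are derived from common measurements, and several sensors record the same movement. Before adding a new group to a baseline, a practitioner would like to know whether it says anything new about the class. A model-free way to approach this question is to compare a measure of dependence before and after the group is added.

This article examines that comparison for the categorical Gini correlation (CGC) of Dang \emph{et al}.\ \cite{Dang}. Let $Z$ take values $1,\dots,K$ with probabilities $p_k>0$. Let $X\in\R^p$ have distribution $F$, and conditional distribution $F_k$ in class $k$. For independent pairs $(X,X')$ from $F$ and $(X^{(k)},X^{(k)\prime})$ from $F_k$, put $\Delta_F=\E\|X-X'\|$ and
\[
\gCov(X,Z)=\Delta_F-\sum_{k=1}^Kp_k\E\|X^{(k)}-X^{(k)\prime}\|,\qquad
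\rho_g(X,Z)=\frac{\gCov(X,Z)}{\Delta_F}.
\]
The CGC lies in $[0,1]$ and vanishes exactly under independence. For two classes, $\gCov(X,Z)$ is $p_1p_2$ times the energy distance \cite{SR} between $F_1$ and $F_2$.

Hewage and Sang \cite{HS} developed tests for the difference of two CGCs. Their added-value test takes $W=(X,Y)$ and reads a significantly positive estimate of $\rho_g(W,Z)-\rho_g(X,Z)$ as evidence that $Y$ is useful. They also identify the effect of scale on CGC comparisons as a limitation that needs further study. The two matters are connected, since appending a copy of a coordinate has the same effect on distances as multiplying that coordinate by $\sqrt2$. For instance, if $X$ is uniform on $\{0,1\}^2$ and the class is its first coordinate, then repeating that coordinate raises the CGC from $0.414$ to $0.518$. One can try to improve the test by demanding an increase larger than redundancy could produce. In this paper, we ask how large that increase has to be.

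It is well known that distance-based measures are not affinely invariant. Dueck \emph{et al}.\ \cite{Dueck} study an invariant version of distance correlation, and Janson \cite[Example 6.10]{Janson} shows that even an orthogonal projection can increase distance covariance. The Fourier representation in \cite{SR,Dang} implies that repeating a coordinate multiplies the CGC by at most $2^{p/2}$ (see Remark \ref{rem:dim}), which says little unless $p$ is small. In high dimension, the energy distance responds mainly to low-order moments \cite{CZ}. Yan and Zhang \cite{YZ} show, in a model with independent factors, that matching more moments makes it smaller by higher powers of $1/p$. Our second example uses this mechanism, with the number of matched moments allowed to grow. We are not aware of an earlier dimension-free bound for the effect of rescaling on the CGC or on the energy distance.

From a methodological perspective, we continue the Gini covariance analytically in the scale factor, using Schoenberg's representation of distance through Gaussian kernels \cite{Schoenberg}. We then apply the classical three-lines theorem and maximum principle (see \cite{Ransford}). Polyanskiy, Suresh and Wu \cite{PSW} used complex analysis in a similar spirit to obtain sharp moduli of continuity for a different statistical problem. The contributions of this paper, for linearly redundant predictors with a bounded coefficient matrix, are:
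\begin{itemize}
\item Bounding $\rho_g(W,Z)$ by an explicit power of $\rho_g(X,Z)$, uniformly in the dimension of $X$, the number of classes and their distributions.
\item Constructing examples which show that the exponent cannot be improved.
\item Locating the number of redundant predictors beyond which no power bound holds, and finding the rate that replaces it.
\end{itemize}

Throughout, $\|\cdot\|$ is the Euclidean norm, and complex square roots are principal values. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the number $a$ introduced below. For $\eps\in(0,1)$, we write $L=\log(1/\eps)$.

Section \ref{sec:main} states the results, and Section \ref{sec:ex} presents the examples that attain them. Section \ref{sec:conc} discusses what remains open. The proofs are collected in the Appendix.

\section{Categorical Gini correlation with redundant predictors}\label{sec:main}

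Let $W=(X,Y)$ with $X\in\R^p$ and $Y\in\R^q$, and fix $a>0$. We impose two conditions:
\begin{description}
\item[C1.] $X$ is non-degenerate, $\E\|X\|^2<\infty$ and $\E\|Y\|^2<\infty$.
\item[C2.] $Y=AX+\xi$, where the matrix $A$ has operator norm at most $a$ and $\xi$ is independent of $(X,Z)$.
\end{description}
Under \textbf{C2}, $Y$ and $Z$ are conditionally independent given $X$, so $W$ and $X$ have the same Bayes risk. The noise $\xi$ may be zero. Conversely, if $(X,Y)$ is jointly normal, conditional independence implies \textbf{C2} for some $a$. This covers the logistic regression design in which the added-value test is evaluated in \cite{HS}. Second moments are needed only in Section \ref{sec:test}; elsewhere first moments suffice.

Define
\[
\kappa=\sqrt{1+a^2},\qquad
\theta=\frac2\pi\arccos\Big(1-\frac1{\kappa^2}\Big)\in(0,1),\qquad
\gamma=\log\frac{\kappa+1}{\kappa-1}.
\]
The largest correlation that redundancy can produce from a baseline of at most $\eps$ is
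\[
\Omega_q(\eps)=\sup\big\{\rho_g(W,Z):\ \textbf{C1}\text{ and }\textbf{C2}\text{ hold},\ \rho_g(X,Z)\le\eps\big\},
\]
where the supremum also runs over $p$ and $K$. It is nondecreasing in $q$, since $Y$ can be padded with zeros.

\subsection{A Dimension-Free Bound and Its Sharpness}

\begin{theorem}\label{thm:upper}
Under conditions \textbf{C1} and \textbf{C2},
\[
\rho_g(W,Z)\le\frac{\gCov(W,Z)}{\Delta_F}\le B_q\,\rho_g(X,Z)^{\theta},\qquad
B_q=2^{1-\theta}\kappa\exp\Big\{\frac{(q+1)\pi^2\theta(1-\theta)}{16}\Big\}.
\]
\end{theorem}

If $Y$ is a copy of one coordinate of $X$, then $a=q=1$, $\theta=2/3$ and $B_1=2^{5/6}e^{\pi^2/36}<2.35$. Letting $a\to0$ shows that independent noise alone never increases the CGC. The next theorem shows that the exponent is optimal for every $a>0$, already for one redundant predictor and a standardized baseline.

\begin{theorem}\label{thm:lower}
There are constants $c,C,\eps_0>0$ with the following property. For $0<\eps<\eps_0$ and every integer $p\ge CL$, there exist $X=(X_1,\dots,X_p)$ with a density and identity covariance matrix, and $Z$ with two equally likely classes, such that $W=(X,aX_1)$ satisfies
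\[
\rho_g(X,Z)\le\eps,\qquad
\rho_g(W,Z)\ge c\,L^{-5}p^{-5/2}\exp\big(-CL^{3/2}p^{-1/2}\big)\,\eps^\theta .
\]
\end{theorem}

Taking $p=\lceil L^3\rceil$ and combining the two theorems, we obtain, for all $q\ge1$ and all sufficiently small $\eps$,
\begin{equation}\label{eq:twosided}
c\,L^{-13}\eps^\theta\le\Omega_q(\eps)\le B_q\,\eps^\theta .
\end{equation}

\begin{remark}[Change of units]
Multiplying coordinate $j$ by $\kappa_j\in[1,\kappa]$ gives the same distances as appending $(\kappa_j^2-1)^{1/2}X_j$. Hence our upper bounds apply when at most $q$ coordinates are multiplied by such factors. All our lower bounds are attained by rescalings of this kind. The exponent $\theta$ is about $0.460$ for $\kappa=2$, $0.359$ for $\kappa=2.54$ (inches to centimeters), and $0.090$ for $\kappa=10$.
\end{remark}

\begin{remark}[Dimension]\label{rem:dim}
In dimension $p$, the Fourier representation gives $\rho_g(W,Z)\le\kappa^p\rho_g(X,Z)$; the short derivation follows Lemma \ref{lem:h}. Inflation from $\eps$ to $\eps^{\theta+o(1)}$ therefore requires $p\ge cL$. By Theorem \ref{thm:lower}, it occurs even when $p/L$ tends to infinity arbitrarily slowly.
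\end{remark}

\begin{remark}[Linearity]
The linear map in \textbf{C2} cannot be replaced by a Lipschitz map. Let $X$ be uniform on the standard basis of $\R^{2m}$, let $Z$ split this basis into halves, and let $Y$ be the indicator of $Z=1$. Then $Y$ is a $1$-Lipschitz function of $X$ and $\rho_g(X,Z)=1/(2m-1)$, while $\rho_g(W,Z)\to5-2\sqrt6>0$ as $m\to\infty$.
\end{remark}

\subsection{A Growing Number of Redundant Predictors}

The constant $B_q$ grows exponentially with $q$. The following theorem describes the actual dependence on $q$.

\begin{theorem}\label{thm:many}
Fix $a>0$ and $\beta>0$, and let $q=q(\eps)$ with $\eps\to0$.
\begin{enumerate}
\item[(a)] If $q=o(L)$, then $\Omega_q(\eps)=\eps^{\theta+o(1)}$.
\item[(b)] If $q\le\beta L$, then eventually $\Omega_q(\eps)\le\eps^{c}$, with $c=c(a,\beta)>0$.
\item[(c)] If $q/L\to\infty$ and $\log q=o(L)$, then
\[
\log\frac1{\Omega_q(\eps)}=\{2\gamma+o(1)\}\frac{L}{\log(q/L)}.
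\]
\item[(d)] If $q\ge\eps^{-\beta}$, then eventually $\Omega_q(\eps)\ge c$, with $c=c(a,\beta)>0$.
\end{enumerate}
Consequently, $\Omega_q(\eps)$ is eventually bounded by a fixed positive power of $\eps$ if and only if $q=O(L)$.
\end{theorem}

\subsection{Consequences for the Added-Value Test}\label{sec:test}

Let $\hat\rho_W$ and $\hat\rho_X$ be the sample CGCs used in \cite{HS}, computed from $n$ i.i.d.\ observations. They replace $p_k$ by the class frequency and each expected distance by the average over distinct pairs. For a continuous nondecreasing margin function $g:[0,1]\to[0,\infty)$, consider the test that declares $Y$ useful when
\begin{equation}\label{eq:test}
\hat\rho_W>g(\max\{\hat\rho_X,0\})+c_n,
\end{equation}
where $c_n\ge0$ tends to zero in probability. The jackknife threshold in \cite{HS} is $O_P(n^{-1/2})$ (see \cite{Arvesen}), so it is an admissible $c_n$. With this threshold and $g(t)=t$, their test rejects whenever (\ref{eq:test}) holds.

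\begin{corollary}\label{cor:test}
Fix $a$ and $q$, and let $n\to\infty$ with the distribution held fixed.
\begin{enumerate}
\item[(a)] If $g(\eps)<\Omega_q(\eps)$ for some $\eps$, then the probability of (\ref{eq:test}) tends to one under some distribution satisfying \textbf{C1} and \textbf{C2}. This is the case whenever $g(t)=O(t^{\theta'})$ as $t\to0$ for some $\theta'>\theta$.
\item[(b)] If $g(t)=Bt^\theta$ with $B>B_q$, and $c_n=n^{-1/3}$, then the probability of (\ref{eq:test}) tends to zero under every distribution satisfying \textbf{C1} and \textbf{C2}. It tends to one whenever \textbf{C1} holds and $\rho_g(W,Z)>B\rho_g(X,Z)^\theta$.
\end{enumerate}
\end{corollary}

Part (a) agrees with the consistency of the test in \cite{HS}, since the population CGC does increase. It limits the interpretation of that increase. Even a rule requiring the CGC to grow by a large fixed factor can be triggered by one repeated coordinate.

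\section{Extremal Examples}\label{sec:ex}

Both examples have two equally likely classes and a baseline with identity covariance matrix. Standardizing or whitening $X$ beforehand therefore does not remove the effect.

\begin{example}[One redundant predictor]\label{ex:one}
Let $d=p-1$, and let $U\sim N(0,1)$, $V\sim N(0,I_d)$ and $T\sim\mathrm{Exp}(1)$ be independent. Set
\[
X=(U,\sqrt T\,V),\qquad Y=aU,\qquad
P(Z=1\mid U,V,T)=\frac{1+\sin(\nu U)\psi(T)}2 .
\]
Here $\nu$ is a large frequency and
\[
\psi(t)=\E\Big[\cos(\nu N)\,J_0\big(2\sqrt{Rt(\cosh N-1)}\big)\Big],\qquad
R=\frac{d\nu^2}8,\qquad N\sim N(0,1).
\]
The Bessel function $J_0$ is bounded by one in absolute value, so $|\psi|\le1$. Suppose that $\eta=(8\pi\nu/d)^{1/2}\le1/2$ and that $\nu$ exceeds a constant depending on $a$. We show in the Appendix that, with an absolute constant $C_1\ge1$,
\begin{align}
\rho_g(X,Z)&\le C_1e^{-\pi\nu(1-2\eta)},\label{eq:e1X}\\
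\rho_g(W,Z)&\ge c\,\nu^{-5}p^{-5/2}e^{-\pi\theta\nu-C\eta\nu}.\label{eq:e1W}
\end{align}
\end{example}

The idea is that the Gini covariance combines Gaussian kernels of all bandwidths. The factor $\sin(\nu U)$ hides the class from wide kernels, and $\psi(T)$ hides it from narrow ones. The two are matched so that their product is small at every bandwidth. Stretching $U$ shifts the range of the first factor and exposes some intermediate bandwidths.

\begin{example}[Many redundant predictors]\label{ex:many}
Let $V_1,V_2\sim N(0,I_q)$ and $T_1,T_2\sim\mathrm{Exp}(1)$ be independent. Set
\[
X=(\sqrt{T_1}\,V_1,\sqrt{T_2}\,V_2),\qquad Y=a\sqrt{T_1}\,V_1,\qquad
P(Z=1\mid V_1,V_2,T_1,T_2)=\frac{1+f(T_1,T_2)}2,
\]
where, for an integer $r\ge1$ and a number $\lambda>0$,
\[
f(t_1,t_2)=2^{-r}e^{-\lambda(t_1+t_2)}\sum_{j=0}^r(-1)^{r-j}\binom rj\mathcal L_j(2\lambda t_1)\mathcal L_{r-j}(2\lambda t_2).
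\]
The Laguerre polynomials $\mathcal L_j$ satisfy $e^{-t/2}|\mathcal L_j(t)|\le1$ for $t\ge0$ \cite[(7.21.3)]{Szego}, so $|f|\le1$. We show in the Appendix that for each $\tau>0$ there are $\lambda$, $c_\tau>0$ and $q_0$, depending only on $a$ and $\tau$, such that
\begin{equation}\label{eq:e2}
\rho_g(X,Z)\le C(2r/q)^r,\qquad \rho_g(W,Z)\ge c_\tau e^{-2r(\gamma+\tau)}
\end{equation}
for all $r\ge1$ and $q\ge q_0$.
\end{example}

\section{Conclusions and Future work}\label{sec:conc}

We have found the exact dimension-free exponent for the inflation of the CGC by a fixed number of linearly redundant predictors, or by enlarging the scale of a fixed number of coordinates. It is also the best exponent for a margin that protects the added-value test against such predictors.

The lower bounds are worst-case statements for small correlations. They do not say how much inflation occurs in a particular dataset, and the margin in Corollary \ref{cor:test}(b) is useful only when $B\rho_g(X,Z)^\theta<1$. We have not determined the correct power of $L$ in (\ref{eq:twosided}), or the exact exponent when $q/L$ tends to a positive constant. The corresponding questions for kernel versions of the CGC, which \cite{HS} propose as a next step, are also left for future work.

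\section{Appendix}

We use the identity
\begin{equation}\label{eq:sqrt}
\sqrt u=c_0\int_0^\infty(1-e^{-su})s^{-3/2}\,ds,\qquad \Re u\ge0,\qquad c_0=\frac1{2\sqrt\pi}.
\end{equation}
Since $|1-e^{-su}|\le\min(2,s|u|)$, the integral of the absolute value is $O(|u|^{1/2})$. This justifies Fubini's theorem below under first moments.

Assume \textbf{C1} and \textbf{C2}. After rotating $X$, we may suppose that $A^TA=a^2\,\mathrm{diag}(t_1,\dots,t_p)$, where $t_j\in[0,1]$ and at most $q$ of the $t_j$ are nonzero. Define a signed measure $\Lambda$ on $\R^p$ by
\[
\int\phi\,d\Lambda=\E\phi(X-X')-\sum_kp_k\E\phi(X^{(k)}-X^{(k)\prime}).
\]
On the slit plane $\mathcal D=\mathbb C\setminus(-\infty,0]$, let
\[
h(w)=\frac1{\Delta_F}\int\Big[\sum_{j=1}^p\{t_j+(1-t_j)w\}x_j^2\Big]^{1/2}d\Lambda(x).
\]

\begin{lemma}\label{lem:h}
The function $h$ is analytic on $\mathcal D$, and
\begin{enumerate}
\item[(i)] $|h(w)|\le2\max(1,|w|)^{1/2}$ on $\mathcal D$;
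\item[(ii)] $|h(w)|\le|w|^{(q+1)/2}\rho_g(X,Z)$ when $\Re w=1$;
\item[(iii)] $\rho_g(W,Z)\le\gCov(W,Z)/\Delta_F\le\kappa h(\kappa^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\ne0$ and $w\in\mathcal D$, the sum in brackets lies in $\mathcal D$ and has modulus at most $\max(1,|w|)\|x\|^2$. Also $\int\|x\|\,d|\Lambda|\le2\Delta_F$, because $\gCov(X,Z)\ge0$. This gives analyticity and (i).

The measure $\Lambda$ has total mass zero. With hats denoting characteristic functions,
\[
m(\omega):=-\int e^{i\omega^Tx}d\Lambda(x)=\sum_kp_k|\hat F_k(\omega)-\hat F(\omega)|^2\ge0 .
\]
For $b=(b_1,\dots,b_p)$ with all $\Re b_j>0$, put $\mathcal G(b)=\int(\sum_jb_jx_j^2)^{1/2}d\Lambda$. By (\ref{eq:sqrt}) and the Fourier formula for a Gaussian,
\begin{equation}\label{eq:fourier}
\mathcal G(b)=c_0\int_0^\infty\!\!\int_{\R^p}m(\omega)\prod_{j=1}^p\frac{\exp\{-\omega_j^2/(4sb_j)\}}{(4\pi sb_j)^{1/2}}\,d\omega\;s^{-3/2}ds .
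\end{equation}
At $b=(1,\dots,1)$ this equals $\gCov(X,Z)$. Since $m\ge0$, taking absolute values gives
\begin{equation}\label{eq:dom}
|\mathcal G(b)|\le\gCov(X,Z)\prod_j|b_j|^{-1/2}\qquad\text{if }\Re(1/b_j)\ge1\text{ for all }j.
\end{equation}
Let $w=1+iy$ and $b_j=\{1+i(1-t_j)y\}/w$. Then
\[
\Re\frac1{b_j}=\frac{1+(1-t_j)y^2}{1+(1-t_j)^2y^2}\ge1,\qquad |b_j|\ge\frac1{|w|},
\]
and $b_j=1$ when $t_j=0$. Both $w$ and the $b_j$ have positive real parts, so $\Delta_Fh(w)=\sqrt w\,\mathcal G(b)$. Thus (\ref{eq:dom}) gives (ii).

Finally, $\|x\|^2+\|Ax\|^2=\kappa^2\sum_j\{t_j+(1-t_j)\kappa^{-2}\}x_j^2$, so the Gini covariance of $(X,AX)$ and $Z$ is $\kappa\Delta_Fh(\kappa^{-2})$. Adding the independent vector $(0,\xi)$ multiplies the corresponding function $m$ on $\R^{p+q}$ by the squared modulus of a characteristic function. By (\ref{eq:fourier}) in dimension $p+q$, this cannot increase the Gini covariance. Since $\E\|W-W'\|\ge\Delta_F$, (iii) follows.
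\end{proof}

For the bound in Remark \ref{rem:dim}, take $b_j=1+a^2t_j$ and $b_*=\max_jb_j\le\kappa^2$. Applying (\ref{eq:dom}) to $b/b_*$, which has one entry equal to one, gives
\[
\gCov(W,Z)\le\mathcal G(b)=\sqrt{b_*}\,\mathcal G(b/b_*)\le b_*^{p/2}\gCov(X,Z).
\]

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $\zeta=x+iy$ with $0<x\le\pi/2$, let $w(\zeta)=1-\cos\zeta$. Its imaginary part is $\sin x\sinh y$, and $w(\zeta)>0$ when $y=0$. Hence $w(\zeta)\in\mathcal D$. Moreover,
\[
|w(\zeta)|=\cosh y-\cos x\le e^{y^2/2},\qquad w(\pi/2+iy)=1+i\sinh y .
\]
Put $H(\zeta)=h(w(\zeta))\exp\{(q+1)\zeta^2/4\}$. Parts (i) and (ii) of Lemma \ref{lem:h} give
\[
|H(x+iy)|\le2e^{(q+1)x^2/4},\qquad |H(\pi/2+iy)|\le\rho_g(X,Z)\,e^{(q+1)\pi^2/16}.
\]
The three-lines theorem states that $\log\sup_y|H(x+iy)|$ is convex in $x$ for a bounded analytic function on a strip. Apply it on $\delta\le x\le\pi/2$ and let $\delta\to0$. This yields
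\[
|H(\pi\theta/2)|\le2^{1-\theta}\rho_g(X,Z)^\theta e^{(q+1)\pi^2\theta/16}.
\]
By the definition of $\theta$, $w(\pi\theta/2)=\kappa^{-2}$, so the left side equals $h(\kappa^{-2})e^{(q+1)\pi^2\theta^2/16}$. Part (iii) completes the proof.
\end{proof}

The two examples are computed from the following formula. Suppose that $Z$ is binary and $P(Z=1\mid S)=\{1+f(S)\}/2$ for a random vector $S$, where $\E f(S)=0$. The classes are then equally likely, and their laws have densities $1\pm f$ with respect to the law of $S$. If $X$ is a function of $S$ and $(S',X')$ is an independent copy, then (\ref{eq:sqrt}) gives
\begin{equation}\label{eq:binary}
\gCov(X,Z)=-\E\big[f(S)f(S')\|X-X'\|\big]=c_0\int_0^\infty\E\big[f(S)f(S')e^{-s\|X-X'\|^2}\big]s^{-3/2}ds .
\end{equation}
The same formula holds for $W$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider Example \ref{ex:one}, with $\eta\le1/2$ and $\nu$ large.

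\medskip\noindent\emph{Step 1: An exact formula.}
The variables $U-U'$ and $U+U'$ are independent $N(0,2)$. Writing a product of sines as a difference of cosines, we get
\[
u(s):=\E\big[\sin(\nu U)\sin(\nu U')e^{-s(U-U')^2}\big]=\frac{e^{-\nu^2/(1+4s)}-e^{-\nu^2}}{2\sqrt{1+4s}}\ge0 .
\]
Termwise integration of the series for $J_0$ gives $\int_0^\infty J_0(2\sqrt{xt})e^{-\sigma t}dt=e^{-x/\sigma}/\sigma$. Hence, for $\sigma\ge0$,
\[
\ell(\sigma):=\E[\psi(T)e^{-\sigma T}]=\frac1{1+\sigma}\Psi\Big(\frac R{1+\sigma}\Big),\qquad
\Psi(z)=\E\,e^{i\nu N-z(\cosh N-1)} .
\]
The function $\Psi$ is real by symmetry, and $|\ell|\le1$. Next, $\|\sqrt T\,V-\sqrt{T'}\,V'\|^2=(T+T')\chi$, where $\chi$ is chi-square with $d$ degrees of freedom and independent of $(T,T')$. Thus (\ref{eq:binary}) gives $\gCov(X,Z)=c_0\mathcal I(1)$ and $\gCov(W,Z)=c_0\mathcal I(\kappa^2)$, where
\begin{equation}\label{eq:I}
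\mathcal I(b)=\E\int_0^\infty u(bs)\,\ell(s\chi)^2s^{-3/2}ds .
\end{equation}
Let $\mathcal E$ be the event $|\chi/d-1|\le\eta$. The chi-square tail bound \cite[Example 2.11]{Wainwright} gives $P(\mathcal E^c)\le2e^{-d\eta^2/8}=2e^{-\pi\nu}$.

\medskip\noindent\emph{Step 2: Estimates for $\Psi$.}
The integral defining $\Psi$ is a damped form of the classical integral for the Bessel function $K_{i\nu}$, and we treat it by the usual contour shift. Let $z\ge0$. Since $\Re\cosh(y+i\varphi)\ge0$ for $0\le\varphi\le\pi/2$, the Gaussian factor allows us to move the line of integration to $\R+i\varphi$. Therefore
\begin{equation}\label{eq:shift}
\Psi(z)=\frac{e^{-\nu\varphi+z(1-\cos\varphi)+\varphi^2/2}}{\sqrt{2\pi}}
\int_\R e^{-z\cos\varphi\,(\cosh y-1)-y^2/2}\,e^{i(\nu y-z\sin\varphi\sinh y-\varphi y)}\,dy .
\end{equation}
The choice $\varphi=\pi/2$ gives
\begin{equation}\label{eq:Psiup}
\Psi(z)^2\le e^{\pi^2/4}e^{2z-\pi\nu}.
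\end{equation}
From now on, let $\varphi=\pi\theta/2$, so that $1-\cos\varphi=\kappa^{-2}$. Put $z_*=\nu/\sin\varphi$ and suppose that $|z-z_*|\le16/\sin^2\varphi$. Substitute $y=x/\sqrt\nu$ in (\ref{eq:shift}). As $\nu\to\infty$, the integrand tends to $e^{-x^2\cot\varphi/2}$ for each $x$, uniformly in such $z$, and its modulus is at most $e^{-x^2\cot\varphi/4}$. By dominated convergence, $\sqrt\nu$ times the integral tends to $\sqrt{2\pi\tan\varphi}$, uniformly in such $z$. For large $\nu$, we conclude that
\begin{equation}\label{eq:Psilow}
\Psi(z)^2\ge c\,\nu^{-1}\exp(-\pi\theta\nu+2z_*/\kappa^2).
\end{equation}

\medskip\noindent\emph{Step 3: The correlation of $X$.}
For $s\le1$ we have $u(s)\le2s\nu^2e^{-\nu^2/5}$. This range contributes at most $Ce^{-\pi\nu}$ to $\mathcal I(1)$. For $s>1$, write $v=\nu^2/(1+4s)$, so that $u(s)\le e^{-v}$. If $v\ge\pi\nu$, then $u(s)\E\ell(s\chi)^2\le e^{-\pi\nu}$. If $v<\pi\nu$ and $\nu\ge2\pi$, then
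\[
\frac{\nu^2}{4s}=\frac v{1-v/\nu^2}\le v+2\pi^2 .
\]
On $\mathcal E$, it follows that
\[
\frac{2R}{1+s\chi}\le\frac{\nu^2}{4s(1-\eta)}\le(1+2\eta)(v+2\pi^2)\le v+2\pi\eta\nu+4\pi^2 .
\]
By (\ref{eq:Psiup}) and the bound for $P(\mathcal E^c)$, we obtain $u(s)\E\ell(s\chi)^2\le Ce^{-\pi\nu(1-2\eta)}$ for all $s>1$. The constants in this step are absolute. Integrating over $s$ and using $\Delta_F\ge\E|U-U'|>1$ proves (\ref{eq:e1X}).

\medskip\noindent\emph{Step 4: The correlation of $W$.}
Let $s_*=\nu\sin\varphi/8$, so that $R/(ds_*)=z_*$. The integrand in (\ref{eq:I}) is nonnegative. We may thus keep only the event $\mathcal E$ and the values of $s$ with
\[
s_*\le s\chi/d\le s_*+1 .
\]
For each $\chi$ in this event, these values form an interval of length at least $2/3$. On it, $s\le C\nu$ and $1+s\chi\le C\nu d$. The number $z=R/(1+s\chi)$ satisfies
\[
0\le z_*-z\le z_*-\frac{R}{d(s_*+2)}\le\frac{2z_*}{s_*}=\frac{16}{\sin^2\varphi},
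\]
so (\ref{eq:Psilow}) applies. Since $s\ge s_*/(1+\eta)$, we also have $\nu^2/(1+4\kappa^2s)\le2(1+\eta)z_*/\kappa^2$. This is $O(\nu)$, so the term $e^{-\nu^2}$ in $u$ is negligible and
\[
u(\kappa^2s)\ge c\,\nu^{-1/2}\exp\{-2(1+\eta)z_*/\kappa^2\}.
\]
Multiplying these bounds gives
\[
\mathcal I(\kappa^2)\ge c\,\nu^{-1/2}(\nu d)^{-2}\nu^{-1}\nu^{-3/2}\exp(-\pi\theta\nu-2\eta z_*/\kappa^2).
\]
As $\E\|W-W'\|\le\kappa\sqrt{2p}$, this proves (\ref{eq:e1W}).

\medskip\noindent\emph{Step 5: Choice of $\nu$.}
Set $\pi\nu=L+\log C_1+32L^{3/2}d^{-1/2}$. If $L$ and $p/L$ exceed suitable constants, then $L/\pi\le\nu\le L$ and $\eta\le1/2$. Furthermore,
\[
2\pi\eta\nu\le2\pi\sqrt{8\pi}\,L^{3/2}d^{-1/2}\le32L^{3/2}d^{-1/2}.
\]
Thus (\ref{eq:e1X}) gives $\rho_g(X,Z)\le\eps$, and (\ref{eq:e1W}) gives the stated lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Part (a) follows from (\ref{eq:twosided}), since $\log B_q=O(q)$.

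\medskip\noindent\emph{Step 1: Upper bounds on $\Omega_q$.}
Suppose that $\rho_g(X,Z)\le\eps$. Let $0<\delta\le1/2$ be such that $L'=L-q\delta^2/4>0$, and let $I_\delta=\{1+iy:|y|\le\delta\}$. Put $\tilde h(w)=h(w)/\{2(1+\sqrt w)\}$. Since $|1+\sqrt w|\ge\max(1,|w|)^{1/2}$, Lemma \ref{lem:h} gives
\[
|\tilde h|\le1\ \text{ on }\mathcal D,\qquad
|\tilde h|\le\eps(1+\delta^2)^{q/4}\le e^{-L'}\ \text{ on }I_\delta .
\]
Average the Green function of $\mathcal D$ over the segment:
\[
\Pi(w)=\frac1{2\delta}\int_{-\delta}^\delta\log\left|\frac{\sqrt w+\sqrt{1-iy}}{\sqrt w-\sqrt{1+iy}}\right|dy .
\]
This function is positive and continuous on $\mathcal D$ and harmonic off $I_\delta$. It tends to zero at the slit and at infinity. For $w=1+iy_0\in I_\delta$, the integrand is at most $\log(5/|y-y_0|)$, whose average is largest at $y_0=0$. Hence $\Pi\le\log(5e/\delta)\le\log(14/\delta)$ on $I_\delta$.

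The function $\log|\tilde h|+L'\Pi/\log(14/\delta)$ is therefore subharmonic on $\mathcal D\setminus I_\delta$, with upper limit at most zero at every boundary point, including infinity. By the maximum principle, it is at most zero at $w=\kappa^{-2}$. Lemma \ref{lem:h}(iii) now gives
\begin{equation}\label{eq:green}
\log\frac1{\Omega_q(\eps)}\ge\frac{(L-q\delta^2/4)\,\Pi(\kappa^{-2})}{\log(14/\delta)}-\log(2\kappa+2).
\end{equation}
A fixed $\delta$ with $\beta\delta^2\le2$ proves (b). For (c), take $\delta^{-2}=(q/L)\log(q/L)$. Then $q\delta^2=o(L)$, $\Pi(\kappa^{-2})\to\gamma$ and $\log(14/\delta)\sim\frac12\log(q/L)$. Since $L/\log(q/L)\to\infty$, the right side of (\ref{eq:green}) is $\{2\gamma+o(1)\}L/\log(q/L)$.

\medskip\noindent\emph{Step 2: Proof of (\ref{eq:e2}).}
Consider Example \ref{ex:many}. The formula $\int_0^\infty\mathcal L_j(xt)e^{-\sigma t}dt=(\sigma-x)^j/\sigma^{j+1}$ and the binomial theorem give, for $\sigma_1,\sigma_2\ge0$,
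\[
\ell(\sigma_1,\sigma_2):=\E\big[f(T_1,T_2)e^{-\sigma_1T_1-\sigma_2T_2}\big]
=\frac{Q(\sigma_1,\sigma_2)^r}{(1+\lambda+\sigma_1)(1+\lambda+\sigma_2)},
\]
where
\[
Q(\sigma_1,\sigma_2)=\frac{\lambda(\sigma_1-\sigma_2)}{(1+\lambda+\sigma_1)(1+\lambda+\sigma_2)} .
\]
In particular, $\E f(T_1,T_2)=0$. Let $\chi_1,\chi_2$ be independent chi-square variables with $q$ degrees of freedom. As in (\ref{eq:I}), the Gini covariances of $X$ and $W$ are
\begin{equation}\label{eq:I2}
c_0\,\E\int_0^\infty\ell(bs\chi_1,s\chi_2)^2s^{-3/2}ds,
\end{equation}
with $b=1$ and $b=\kappa^2$, respectively. Also $c\sqrt q\le\Delta_F\le\E\|W-W'\|\le2\kappa\sqrt q$.

Put $M=\chi_1+\chi_2$ and $D=(\chi_1-\chi_2)/M$. These variables are independent, and $D^2$ has the $\mathrm{Beta}(1/2,q/2)$ distribution. Therefore
\[
\E D^{2r}=\prod_{j=0}^{r-1}\frac{1+2j}{q+1+2j}\le(2r/q)^r .
\]
The denominator of $Q$ is at least $\lambda\max(1,\sigma_1+\sigma_2)$, so $\ell(s\chi_1,s\chi_2)^2\le D^{2r}\min(1,sM)$. Since $\int_0^\infty\min(1,sM)s^{-3/2}ds=4\sqrt M$ and $\E\sqrt M\le\sqrt{2q}$, the first bound in (\ref{eq:e2}) follows.

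For the second bound, note that $Q(\lambda\kappa,\lambda/\kappa)\to(\kappa-1)/(\kappa+1)=e^{-\gamma}$ as $\lambda\to\infty$. By continuity, we can fix $\lambda$ and $\delta_0\in(0,1)$, depending only on $a$ and $\tau$, so that $Q(\kappa^2s\chi_1,s\chi_2)\ge e^{-\gamma-\tau}$ whenever
\[
1\le\frac{\kappa qs}\lambda\le1+\delta_0,\qquad |\chi_1/q-1|\le\delta_0,\qquad|\chi_2/q-1|\le\delta_0 .
\]
The conditions on $\chi_1$ and $\chi_2$ hold with probability at least $1/2$ for large $q$. On this region the denominator of $\ell$ is bounded independently of $q$ and $r$, and the integral of $s^{-3/2}$ is a fixed positive multiple of $\sqrt q$. Restricting (\ref{eq:I2}) to the region proves the second bound.

\medskip\noindent\emph{Step 3: Lower bounds on $\Omega_q$.}
In case (c), take $r=\lceil(1+\tau)L/\log(q/L)\rceil$. Eventually $2r\le L$, and so
\[
\rho_g(X,Z)\le C(L/q)^r\le Ce^{-(1+\tau)L}\le\eps .
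\]
By (\ref{eq:e2}),
\[
\log\frac1{\Omega_q(\eps)}\le\{2(\gamma+\tau)(1+\tau)+o(1)\}\frac{L}{\log(q/L)} .
\]
Since $\tau>0$ is arbitrary, this completes (c). In case (d), take $\tau=1$ and a fixed integer $r>1/\beta$. Then $C(2r/q)^r\le\eps$ eventually, while the lower bound in (\ref{eq:e2}) is constant.

The ``if'' part of the last assertion is (b). If $q/L\to\infty$ along a sequence, apply (c) along that sequence to $\min(q,\lceil L^2\rceil)$. Monotonicity in $q$ then gives $\Omega_q(\eps)\ge\eps^{o(1)}$ along it, which proves the ``only if'' part.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Each within-class average distance is a ratio of two $U$-statistics of the full sample. Hence $\hat\rho_X$ and $\hat\rho_W$ are smooth functions of finitely many $U$-statistics with square-integrable kernels. They converge to the population CGCs with error $O_P(n^{-1/2})$.

For (a), choose a distribution satisfying \textbf{C1} and \textbf{C2} with $\rho_g(X,Z)\le\eps$ and $\rho_g(W,Z)>g(\eps)$. Since $g$ is continuous and nondecreasing, (\ref{eq:test}) holds with probability tending to one. If $g(t)=O(t^{\theta'})$ with $\theta'>\theta$, then (\ref{eq:twosided}) gives $g(\eps)<\Omega_q(\eps)$ for all small $\eps$.

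For (b), assume \textbf{C1} and \textbf{C2}. If $\rho_g(X,Z)>0$, Theorem \ref{thm:upper} gives the strict inequality $\rho_g(W,Z)<g(\rho_g(X,Z))$. If $\rho_g(X,Z)=0$, it gives $\rho_g(W,Z)=0$, so $\hat\rho_W=o_P(c_n)$. In both cases the probability of (\ref{eq:test}) tends to zero. The last claim follows from the consistency of the two estimators.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Arvesen} Arvesen, J. N. (1969). Jackknifing $U$-statistics. \emph{Annals of Mathematical Statistics}, 40, 2076--2100.

\bibitem{CZ} Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. \emph{Electronic Journal of Statistics}, 15, 5455--5522.

\bibitem{Dang} Dang, X., Nguyen, D., Chen, Y. and Zhang, J. (2021). A new Gini correlation between quantitative and qualitative variables. \emph{Scandinavian Journal of Statistics}, 48, 1314--1343.

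\bibitem{Dueck} Dueck, J., Edelmann, D., Gneiting, T. and Richards, D. (2014). The affinely invariant distance correlation. \emph{Bernoulli}, 20, 2305--2330.

\bibitem{HS} Hewage, S. and Sang, Y. (2026). Comparing two categorical Gini correlations with applications to classification problems. arXiv:2605.17763.

\bibitem{Janson} Janson, S. (2019). On distance covariance in metric and Hilbert spaces. arXiv:1910.13358.

\bibitem{PSW} Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of the Conference on Learning Theory}, PMLR 65.

\bibitem{Ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem{Schoenberg} Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Annals of Mathematics}, 39, 811--841.

\bibitem{Szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

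\bibitem{SR} Sz\'ekely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143, 1249--1272.

\bibitem{Wainwright} Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem{YZ} Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: Interplay between moment discrepancy and dimension-and-sample orders. \emph{Biometrika}, 110, 411--430.
\end{thebibliography}

\end{document}
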